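# The Exact Spectral Bias of Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial neural networks (PNNs) are observed to fit high frequencies faster than standard networks. Existing explanations concern the tangent kernel at initialization. We determine how large the advantage can be, with or without feature learning. For two-layer Π-Nets on $\mathbb S^d$ whose units are products of $p\ge2$ ReLUs, the least number of stable gradient steps that learns a typical harmonic of frequency $k$ is $k^{\max(d+1-p,\,0)}$, up to a logarithm. The lower bound holds at every width, from every initialization, however far the weights move. An initialization with anticorrelated factors attains it. Thus each additional factor removes one power of $k$, and the spectral bias disappears at $p=d+1$. From independent Gaussian weights, in contrast, the quadratic Π-Net needs about $k^{d+1}$ steps or more. Finally, leaving the lazy regime multiplies the optimal count by at least $k^2$, and a lower bound of order $k^2$ then holds for every depth and architecture.

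## 1 Introduction

Neural networks trained by gradient descent fit low frequencies before high ones [1, 2]. This *spectral bias* is well understood in the regime of the Neural Tangent Kernel (NTK) [3]. There, a two-layer ReLU network on $\mathbb S^d$ needs about $k^{d+1}$ steps to learn frequency $k$ [4, 5, 6], and adding layers leaves the exponent unchanged [7].

Π-Nets [8] multiply the outputs of several branches. Choraria, Dadi, Chrysos, Mairal and Cevher [9] gave experimental evidence that these products accelerate the learning of high frequencies, and proposed that they change the exponent. Their analysis treats one product in the NTK regime. This leaves three questions. Can products change the exponent? By how much, as a function of the degree? Does the answer survive when the weights move and the kernel evolves?

We answer these questions for two-layer Π-Nets of every degree $p\geq 2$. Our assumption on training is that the step size respects the usual stability and descent conditions. Put

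$$\gamma=\max(d+1-p,\,0).$$

Ignoring logarithms, our contributions are the following.

1. We prove that a typical harmonic of frequency $k$ takes at least $k^\gamma$ steps, for every width, initialization and step size schedule (Theorem 1).
2. We give an initialization from which every target of frequency at most $k$ is learned in $k^\gamma$ steps, at width $k^d$ (Theorem 2). Hence $\gamma$ is the exact exponent.
3. We prove that a run with constant step size which leaves the lazy regime needs $k^{\gamma+2}$ steps. For arbitrary architectures, including deep Π-Nets and deep ReLU networks, it needs $k^2$ steps (Theorem 3).
4. We prove that independent Gaussian initialization also forces $k^{\gamma+2}$ steps of constant size, whatever its scale (Theorem 4). For the model of [9] this is $k^{d+1}$, so the speed-up in the exponent is lost under the standard initialization.

## 2 Related Work

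**Spectral bias**: The sharp rates in [4, 5, 6, 7] assume an essentially constant kernel. Outside that regime, Zhang et al. [11] bound the learning time of shallow networks from below, with an estimate that weakens as the width grows. The works [12, 13] give lower bounds on mean-field gradient flow time. Like [12], we control the movement of the weights by the decrease of the loss. Fourier features [14], hat activations [15] and local gates [16] are known to reduce spectral bias. Our construction shares the localization idea of [15, 16], and its units resemble the plane-supported atoms of ridgelet analysis [17].

**Polynomial neural networks (PNNs)**: The NTK of the quadratic Π-Net was derived in [9] and extended to higher degree in [10]. Theorem 2 of [9] states that its eigenvalues are $\Omega(k^{-d/2-2})$ for $k\not\equiv2 \pmod 4$. This cannot hold for $d\ge4$: the multiplicities are of order $k^{d-1}$, so a bounded kernel would have infinite trace. The proof combines two different normalizations of the Gegenbauer polynomials. We do not use that statement. To our knowledge, matching bounds for Π-Nets outside the kernel regime were not known.

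**Stability of gradient descent**: Stable minima of two-layer ReLU networks are smooth in a weighted sense [18, 19]. Lemma 3 adapts the idea, used there, of testing the kernel against a constant. Ma and Ying [20] control derivatives in the input by derivatives in the first layer. Theorem 3(a) combines their observation with a bound on the length of the training path.

## 3 Analysis of Polynomial Neural Networks beyond the NTK regime

We first define the model and the training runs. We then determine the optimal exponent and identify two situations in which it cannot be reached.

**Notation**: Inputs are uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge1$. All spheres carry their uniform probability measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and also use $\|\cdot\|$ for operator norms. The $L^1$ norm is $\|\cdot\|_1$ and the Euclidean norm is $|\cdot|$. The space $\mathcal H_k$ of spherical harmonics of degree, or frequency, $k$ has dimension $N_k\asymp(k+1)^{d-1}$ and orthogonal projector $P_k$. Positive constants $c,C$ depend only on $d$ and $p$.

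### 3.1 Π-Net Formulation

Let $\sigma(u)=\max(u,0)$. The two-layer Π-Net of degree $p\ge2$ and width $m$ is

$$f_\theta(x)=a^\top\big[\sigma(W_1x)*\cdots*\sigma(W_px)\big]=\sum_{j=1}^m a_j\prod_{i=1}^p\sigma(w_{ji}\cdot x).\tag{1}$$

Here $*$ is the Hadamard product, and all weights $\theta=(a,W_1,\dots,W_p)$ are trained. The case $p=2$ is the model of [9].

**Remark 1** An output multiplier such as $m^{-1/2}$ or $m^{-1}$, and a fixed ratio between the learning rates of the two layers, can be absorbed by rescaling $a$ and the $W_i$. Hence (1) includes both the NTK and the mean-field parametrizations.

### 3.2 The Tangent Kernel and Stable Training

Let $J_\theta$ be the Jacobian of $\theta\mapsto f_\theta\in L^2$, computed with $\sigma'(u)=\mathbf 1[u>0]$. The tangent kernel at $\theta$ is the operator $K_\theta=J_\theta J_\theta^*$. For a target $y\in L^2$, gradient descent on $\mathcal L(\theta)=\frac12\|f_\theta-y\|^2$ is

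$$\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t),\qquad \nabla\mathcal L(\theta)=J_\theta^*(f_\theta-y).$$

We abbreviate $f_t=f_{\theta_t}$ and $\mathcal L_0=\mathcal L(\theta_0)$.

**Definition 1.** A run of $T\geq1$ steps is *stable* if for every $t<T$:

- **(S1)** $\eta_t\|K_\theta\|\le2$ for all $\theta$ on the segment $[\theta_t,\theta_{t+1}]$;
- **(S2)** $\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac{\eta_t}4|\nabla\mathcal L(\theta_t)|^2$.

Condition (S1) is the stability threshold for the Gauss–Newton part of the Hessian, and (S2) is Armijo's descent condition. Other numerical constants would only change the constants in our lower bounds. Neither condition keeps the weights or the kernel near their initial values.

### 3.3 Spectral analysis

Our first result bounds the tangent kernel at all points of the parameter space at once.

**Theorem 1.** *Let $k\ge2$. The unit sphere of $\mathcal H_k$ has a subset of measure at least $1-1/k$, whose elements $Y$ we call typical, with the following properties.*

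*(a) For every width and every $\theta$,*
$$\langle Y,K_\theta Y\rangle\le C\,\frac{\log k}{k^{\gamma}}\,\|K_\theta\|.$$

*(b) Every stable run of (1), for any width, initialization and target, satisfies*
$$\langle f_T-f_0,Y\rangle^2\le C\,\mathcal L_0\,T\,\frac{\log k}{k^{\gamma}}.$$

So if $\mathcal L_0=O(1)$, changing the coefficient of $Y$ by a constant takes $\Omega(k^\gamma/\log k)$ steps. This holds when the target also contains other frequencies, and even when the initialization depends on $Y$.

The proof is in Appendix B. A unit sees only $p$ linear forms and is homogeneous in them. It is therefore a superposition of Lipschitz densities on great spheres of dimension $\gamma$, and along such spheres a typical harmonic cancels. A unit also has constant sign, so it cannot cancel against the lowest frequencies. These produce a large eigenvalue, which limits the step size.

To attain the bound, a unit should concentrate near a single great sphere. Let $q=\min(p,d+1)$, so that $\gamma=d+1-q$. Write $\mathbb R^{d+1}=\mathbb R^{q-1}\times\mathbb R^{\gamma+1}$. Let $\xi_1,\dots,\xi_q$ be the unit vertices of a centered regular simplex in the first factor, and let $e$ be a unit vector in the second. Set

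$$\bar w_i=\xi_i+\delta e\quad(i\le q),\qquad \bar w_i=e\quad(q<i\le p).$$

The *anticorrelated initialization* with thickness $\delta$ and scale $s$ is

$$a_j=0,\qquad w_{ji}=sR_j\bar w_i,\tag{2}$$

where the $R_j$ are independent Haar orthogonal matrices. For $p=2$, the two weight vectors of each unit are nearly opposite.

**Theorem 2.** *There are constants $c_0,C_1,C_2$ with the following property. Let $k\ge1$, $\varepsilon\in(0,1)$ and $\delta=c_0/k$, and let $m\geq2$ satisfy $m/\log m\ge C_1k^d/\varepsilon$. With probability at least $0.99$ over the $R_j$, for every sufficiently large $s$ there is a constant step size such that the following holds.*

*For every $1\le\ell\le k$ and every unit $y\in\mathcal H_0\oplus\dots\oplus\mathcal H_\ell$, gradient descent from (2) is stable for $T=\lceil C_2\ell^\gamma/\varepsilon\rceil$ steps, and $\|f_T-y\|^2\le\varepsilon$.*

The proof is in Appendix C. One initialization is optimal for all frequencies up to $k$. At fixed accuracy, the width is within a logarithm of the dimension of the target space.

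Theorems 1 and 2 give a strict hierarchy. For $2\le p\le d$, a suitably initialized network of degree $p+1$ learns typical high frequencies faster than every network of degree $p$, by a factor $\Omega(k/\log k)$.

### 3.4 The Cost of Feature Learning

The runs in Theorem 2 are lazy in the sense of [21]. The next result shows that optimal runs with constant step size must be lazy.

Consider any model $f_\theta(x)=F(Wx,\vartheta)$ with $\theta=(W,\vartheta)$. The matrix $W$ stacks all weights that read the input, and $F$ may contain any number of layers, products, skip connections and normalizations. Define the *relative displacement* of a run by

$$\rho=\frac{D}{D+\|W(0)\|_F},\qquad D=|\theta_T-\theta_0|,$$

with $\rho=0$ if $D=0$. If the parameters move by a fixed fraction of their initial norm, then $\rho$ is bounded below.

**Theorem 3.** *Consider a stable run with constant step size.*

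*(a) For every model $F(Wx,\vartheta)$ that is differentiable at $\theta_T$ as a map into $L^2$,*
$$\rho^2\sum_{k\ge1}k^2\|P_kf_T\|^2\le 8d\,\mathcal L_0\,T.$$

*(b) For the Π-Net (1) and every typical $Y\in\mathcal H_k$,*
$$\rho^2\langle f_T,Y\rangle^2\le C\,\mathcal L_0\,T\,\frac{\log k}{k^{\gamma+2}}.$$

The proof is in Appendix D. Rotating $W$ rotates the represented function, and a function of frequency $k$ changes substantially under rotations of angle $1/k$. This sensitivity forces the steps to be small relative to $W$.

**Remark 2** Take a ReLU network of any fixed depth and width $m\geq d+1$, with independent $\mathcal N(0,1/m)$ weights. This is the maximal update parametrization [22]. With high probability, $\|W(0)\|_F$ and all spectral norms are $O(1)$. If $D\le1$, then $f_T$ is $O(1)$-Lipschitz, so $\|P_kf_T\|=O(1/k)$. A run that learns a large frequency $k$ therefore has $\rho=\Omega(1)$, and (a) gives $T=\Omega(k^2/\mathcal L_0)$ uniformly in the width. On the circle, this is the exponent found in the kernel regime in [4].

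**Remark 3** The exponent in (a) is optimal in every dimension. For $4\mid k$, let $Y$ be the normalization of $\sum_{a<b}\operatorname{Re}(x_a+ix_b)^k$. Train $F(Wx)$ on the target $Y$, where $F(z)=|z|Y(z/|z|)$, starting from $W=I/4$. Invariance under signed permutations keeps $W=uI$, and the update is $u\leftarrow u+\eta(1-u)/(d+1)$. Since $\|K\|\le Ck^2$, a step size $c/k^2$ is stable. The run reaches $u\ge3/4$, and hence $\rho\ge2/3$, in $O(k^2)$ steps.

### 3.5 Independent Gaussian Initialization

With independent factors, few units start out thin. Training might make them thin, but the necessary movement incurs the cost in Theorem 3.

**Theorem 4.** *Initialize (1) with independent $a_j\sim\mathcal N(0,s_a^2)$ and $w_{ji}\sim\mathcal N(0,s_w^2I)$, where $s_a\ge0$ and $s_w>0$ are arbitrary. With probability at least $1-C/m$, every stable run with constant step size, on any target, satisfies*

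$$\langle f_T-f_0,Y\rangle^2\le C\,\mathcal L_0\,T\,\frac{\log k}{k^{\gamma+2}}$$

*for all $k\ge2$ and all typical $Y\in\mathcal H_k$.*

The proof is in Appendix E. For $p=2$ we have $\gamma+2=d+1$. The quadratic Π-Net with independent Gaussian weights therefore cannot improve on the kernel exponent of a plain ReLU network, even through feature learning. The same architecture initialized by (2) has exponent $d-1$.

## 4 Discussion

Products of ReLUs reduce spectral bias because they let a unit localize. With $2\le p\le d+1$ factors, a unit can localize in $p-1$ directions, and each of the remaining $d+1-p$ directions costs one power of the frequency. The gain depends on the joint initialization of the factors.

The results concern fixed $d$ and $p$ and large $k$. They do not conflict with the experiments of [9], which involve deep networks or moderate frequencies. Definition 1 excludes momentum and runs whose loss oscillates. The dimension-dependent lower bounds use that every factor is a ReLU without bias. For $p\ge3$, we do not know whether Theorem 4 is tight. It also remains open whether a deep network with standard initialization can approach the rate $k^2$ of Theorem 3(a) when $d\ge2$.

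# Appendix

## A Preliminaries

**Descent.** Summing (S2) gives

$$\sum_{t<T}\eta_t|\nabla\mathcal L(\theta_t)|^2\le4\mathcal L_0.\tag{3}$$

**Rotations.** Let $A$ range over the skew matrices $e_ae_b^\top-e_be_a^\top$, $a<b$, and put $\partial_Ag(x)=\frac{d}{dh}g(e^{hA}x)\big|_{h=0}$. Each $\partial_A$ is skew-adjoint and preserves $\mathcal H_k$. The operator $-\sum_A\partial_A^2$ is the spherical Laplacian, which acts on $\mathcal H_k$ as $\Lambda_k^2=k(k+d-1)\ge k^2$.

For $Y\in\mathcal H_k$, $k\geq1$, let $Y_A=\partial_AY/\Lambda_k$. The linear map $Y\mapsto Y_A$ is a contraction of $\mathcal H_k$. Integration by parts gives, for Lipschitz $g$,

$$\langle g,Y\rangle=\Lambda_k^{-1}\sum_A\langle\partial_Ag,Y_A\rangle.\tag{4}$$

**Derivatives of the Π-Net.** We have $\partial f_\theta/\partial a_j=\psi_{j0}$ and $\nabla_{w_{ji}}f_\theta=\psi_{ji}\,x$, where

$$\psi_{j0}=\prod_l\sigma(w_{jl}\cdot x),\qquad \psi_{ji}=a_j\mathbf 1[w_{ji}\cdot x>0]\prod_{l\ne i}\sigma(w_{jl}\cdot x)\quad(1\le i\le p).$$

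Call a bounded function $\psi$ on the sphere *conic of degree $n$* if $\psi(x)=g(x_V)$, where $x_V$ is the projection of $x$ on a subspace $V$ of dimension $q=\min(p,d+1)$ and $g$ is positively homogeneous of degree $n$. Each $\psi_{ji}$ has constant sign and is conic, of degree $p$ if $i=0$ and of degree $p-1$ otherwise.

## B Proof of Theorem 1: Bounding the Kernel at Every Parameter

We begin with the integral of a harmonic over a great sphere.

**Lemma 1.** *Let $1\le\gamma\le d-1$, and let $\mathbb S^\gamma\subset\mathbb S^d$ be a great sphere. If $b:\mathbb S^\gamma\to[-1,1]$ is $1$-Lipschitz, then for $k\ge1$ and $Z\in\mathcal H_k$,*

$$\Big|\int_{\mathbb S^\gamma}bZ\Big|^2\le CN_kk^{-\gamma}\|Z\|^2.$$

*Proof.* Put $\alpha=(d-1)/2$ and $\beta=(\gamma-1)/2$. The reproducing kernel of $\mathcal H_k$ is $N_kC_k^\alpha(x\cdot x')/C_k^\alpha(1)$, where $C_k^\alpha$ is the Gegenbauer polynomial and $C_k^\alpha(1)\asymp k^{2\alpha-1}$. The squared norm of the functional $Z\mapsto\int bZ$ is therefore

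$$\frac{N_k}{C_k^\alpha(1)}\iint_{\mathbb S^\gamma\times\mathbb S^\gamma}b(x)b(x')\,C_k^\alpha(x\cdot x').\tag{5}$$

Gegenbauer's connection formula [23, §18.18(iv)], with rising factorials, states that

$$C_k^\alpha=\sum_{0\le i\le k/2}\frac{(\alpha)_{k-i}\,(\alpha-\beta)_i}{(\beta+1)_{k-i}\;i!}\,G_{k-2i},\qquad G_j=\frac{\beta+j}{\beta}C_j^\beta.$$

Here $G_j(x\cdot x')$ is the reproducing kernel of the degree-$j$ harmonics on $\mathbb S^\gamma$. For $\beta=0$ it is defined by the limit.

Write $j=k-2i$. Since $\alpha-\beta\ge1/2$ and $k\le(2+j)(i+1)$, the coefficient of $G_j$ divided by $C_k^\alpha(1)$ is at most

$$Ck^{\alpha-\beta-1}(i+1)^{\alpha-\beta-1}k^{1-2\alpha}=Ck^{-\gamma}\Big(\frac{i+1}{k}\Big)^{\alpha-\beta-1}\le Ck^{-\gamma}(2+j)^{1/2}.$$

Let $b_j$ be the degree-$j$ component of $b$. Then (5) is at most

$$CN_kk^{-\gamma}\sum_j(2+j)^{1/2}\|b_j\|^2\le CN_kk^{-\gamma}\big(\|b\|^2+\|\nabla b\|^2\big)\le CN_kk^{-\gamma}.\qquad\blacksquare$$

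Put $\tau_k=\sqrt{k^{-\gamma}\log k}$. The next lemma defines the typical harmonics.

**Lemma 2.** *Let $k\ge2$, and let $Y$ be uniform on the unit sphere of $\mathcal H_k$. With probability at least $1-1/k$,*

$$|\langle Q\psi,Z\rangle|\le C\tau_k\|\psi\|_1$$

*holds simultaneously for $Z=Y$ and all $Z=Y_A$, all monomials $Q$ of degree at most $2$, and all conic $\psi$ of degree $n\in\{0,\dots,p\}$.*

*Proof.* Suppose first that $\gamma\ge1$. Then $q=p$ and $\gamma\le d-1$. For a unit vector $\omega\in V$, let $S_\omega$ be the unit sphere of $\mathbb R\omega\oplus V^\perp$, which has dimension $\gamma$. Polar coordinates in $V$ and homogeneity give

$$\langle Q\psi,Z\rangle=c\int\psi(\omega)\Big[\int_{S_\omega}\sigma(\omega\cdot x)^{n+p-1}Q(x)Z(x)\,dx\Big]d\omega,\qquad \|\psi\|_1=c'\int|\psi(\omega)|\,d\omega,$$

where $\omega$ ranges over the unit sphere of $V$. It suffices to bound the bracket by $C\tau_k$.

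Each pair $(\omega,S_\omega)$ is the image of a fixed pair $(e,\mathbb S^\gamma)$ under some $R\in O(d+1)$. Expanding $Q\circ R$ writes the bracket as a combination, with bounded coefficients, of the quantities

$$X(R)=\int_{\mathbb S^\gamma}b(x)Z(Rx)\,dx,$$

where $b$ is $\sigma(e\cdot x)^{n+p-1}$ times a monomial of degree at most $2$. There are at most $C$ such functions $b$. They are Lipschitz because $n+p-1\ge1$.

If $\gamma=0$, put instead $X(R)=Z(Re)$ and use $|\langle Q\psi,Z\rangle|\le\|\psi\|_1\sup_R|X(R)|$. Point evaluation on $\mathcal H_k$ has norm $\sqrt{N_k}$.

In both cases, for fixed $R$ we have $X(R)=\langle v,Y\rangle$ with $v\in\mathcal H_k$ and $\|v\|^2\le CN_kk^{-\gamma}$. This uses Lemma 1 when $\gamma\geq1$, and the fact that $Y\mapsto Y_A$ is a contraction. Concentration on the sphere gives

$$\Pr\big(|X(R)|>u\big)\le2\exp(-cu^2k^\gamma).$$

Moreover $|\nabla Z|\le\sum_A|\partial_AZ|\le C\Lambda_k\sqrt{N_k}$, so $X$ is $Ck^{d+1}$-Lipschitz in $R$. Take a net of $O(d+1)$ with mesh $k^{-2d-2}$ and at most $k^C$ points. A union bound, with $u$ a large multiple of $\tau_k$, finishes the proof. $\blacksquare$

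The $L^1$ norms in Lemma 2 are controlled by the top eigenvalue of the kernel.

**Lemma 3.** *For every $\theta$, the quantity $M(\theta)=\sum_{j=1}^m\sum_{i=0}^p\|\psi_{ji}\|_1^2$ is at most $(d+2)\|K_\theta\|$.*

*Proof.* Testing against the constant function gives

$$\|K_\theta\|\ge|J_\theta^*1|^2\ge\sum_j\|\psi_{j0}\|_1^2.$$

The coordinate functions satisfy $\sum_a\|x_a\|^2=1$. Hence

$$\|K_\theta\|\ge\sum_a|J_\theta^*x_a|^2\ge\sum_{j,\,i\ge1}\Big\|\int\psi_{ji}\,xx^\top\Big\|_F^2\ge\frac1{d+1}\sum_{j,\,i\ge1}\Big(\int\psi_{ji}\Big)^2.$$

The last step is $\|B\|_F^2\ge(\operatorname{tr}B)^2/(d+1)$. Since $\psi_{ji}$ has constant sign, $|\int\psi_{ji}|=\|\psi_{ji}\|_1$. Adding the two bounds proves the lemma. $\blacksquare$

**Proof of Theorem 1.** Let $Y$ satisfy the conclusion of Lemma 2, and let $Z$ be $Y$ or some $Y_A$. The coordinates of $J_\theta^*Z$ are $\langle\psi_{j0},Z\rangle$ and $\langle x_a\psi_{ji},Z\rangle$. Lemmas 2 and 3 give

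$$|J_\theta^*Z|^2\le C\tau_k^2M(\theta)\le C\tau_k^2\|K_\theta\|.\tag{6}$$

Taking $Z=Y$ proves (a).

For fixed $x$, the output is continuous and piecewise polynomial along a parameter segment. The chain rule holds at all but finitely many points of the segment, because a factor that vanishes identically contributes zero to both sides. Thus

$$f_{t+1}-f_t=\int_0^1J_{\theta_t+u(\theta_{t+1}-\theta_t)}(\theta_{t+1}-\theta_t)\,du.$$

By (6) and (S1),

$$|\langle f_{t+1}-f_t,Y\rangle|\le C\tau_k\sqrt{\eta_t}\,|\nabla\mathcal L(\theta_t)|.$$

Summing over $t$ and applying Cauchy–Schwarz and (3) gives $|\langle f_T-f_0,Y\rangle|\le C\tau_k\sqrt{T\mathcal L_0}$, which is (b). $\blacksquare$

## C Proof of Theorem 2: The Anticorrelated Initialization

Let $\psi=\prod_i\sigma(\bar w_i\cdot x)$ and $\phi=\psi/\|\psi\|_1$. Put $\phi_j=\phi\circ R_j^\top$ and define the operators

$$\bar K=\mathbb E[\phi_1\otimes\phi_1],\qquad \hat K=\frac1m\sum_j\phi_j\otimes\phi_j.$$

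By Schur's lemma, $\bar K$ acts on $\mathcal H_\ell$ as the scalar $\mu_\ell=\|P_\ell\phi\|^2/N_\ell$. Its integral kernel is symmetric and nonnegative, with all row integrals equal to $1$. Hence $\|\bar K\|=1$.

**Lemma 4.** *If $\delta=c_0/k$ with $c_0$ small enough, then $\|\phi\|^2\le Ck^{q-1}$, and $\mu_\ell\ge c(\ell+1)^{-\gamma}$ for $0\le\ell\le k$.*

*Proof.* Write $x=(u,v)\in\mathbb R^{q-1}\times\mathbb R^{\gamma+1}$. Where $\psi>0$, we have $\xi_i\cdot u+\delta\,e\cdot x>0$ for all $i\le q$. Summing over $i$ gives $e\cdot x>0$. The inequalities $\xi_i\cdot u>-\delta$ give $|u|\le(q-1)\delta$.

So $\psi\le C\delta^q$, and its support has measure at most $C\delta^{q-1}$. On the set $\{e\cdot x\ge1/2,\ |u|\le\delta/4\}$, which has measure at least $c\delta^{q-1}$, we have $\psi\ge c\delta^q$. Therefore $\|\psi\|_1\asymp\delta^{2q-1}$, and

$$\|\phi\|^2\le\sup\phi\le C\delta^{1-q},\qquad\int\phi\,(e\cdot x)\ge c.\tag{7}$$

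Next we exhibit a harmonic that correlates with $\phi$. Write $\ell=2n+r$ with $r\in\{0,1\}$. Put $\alpha=(q-3)/2$ and $\beta=(\gamma-1)/2+r$, and let

$$F_n(z)={}_2F_1(-n,\,n+\alpha+\beta+1;\,\alpha+1;\,z).$$

This is the Jacobi polynomial of degree $n$ for the weight $z^\alpha(1-z)^\beta$ on $[0,1]$, normalized by $F_n(0)=1$. Its squared norm for that weight is of order $(n+1)^{-2\alpha-1}$ [23, §§18.3, 18.5]. Define

$$Z(x)=(e\cdot x)^rF_n(|u|^2).$$

The variable $z=|u|^2$ has density proportional to $z^\alpha(1-z)^{\beta-r}$. Let $P$ be a polynomial of degree less than $\ell$. Averaging $(e\cdot x)^rP$ over $O(q-1)\times O(\gamma+1)$ gives $(1-z)^r$ times a polynomial in $z$ of degree less than $n$. Hence $\langle Z,P\rangle=0$. Since $Z$ is a polynomial of degree $\ell$, it belongs to $\mathcal H_\ell$. Averaging $Z^2$ in the same way gives $\|Z\|^2\asymp(\ell+1)^{2-q}$.

In the series for $F_n(z)$, each term is at most $Ck^2z$ times the previous one in absolute value. On the support of $\phi$ we have $z\le C\delta^2$. For small $c_0$ the ratio is thus at most $1/3$, and $F_n(z)\ge1/2$ there. With (7) and $\int\phi=1$, this gives $\langle\phi,Z\rangle\ge c$. Therefore

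$$\mu_\ell\ge\frac{\langle\phi,Z\rangle^2}{N_\ell\|Z\|^2}\ge c(\ell+1)^{(q-2)-(d-1)}=c(\ell+1)^{-\gamma}.\qquad\blacksquare$$

**Finite width.** We use the following result [24, Theorem 3.1]. If $\zeta_1,\dots,\zeta_m$ are i.i.d. vectors with $\|\zeta_j\|\le B$ and $\|\mathbb E\,\zeta_1\otimes\zeta_1\|\le1$, then

$$\mathbb E\Big\|\frac1m\sum_j\zeta_j\otimes\zeta_j-\mathbb E\,\zeta_1\otimes\zeta_1\Big\|\le CB\sqrt{\frac{\log m}{m}},$$

provided the right side is below $1$. The constant is absolute, so the result extends to $L^2$ by finite-dimensional projections.

Let $T_\ell=\lceil C_2\ell^\gamma/\varepsilon\rceil$ with $C_2\ge4$, and put $\lambda=4/T_k\le1$. As in the analysis of random features [25], take $\zeta_j=(\bar K+\lambda)^{-1/2}\phi_j$. Lemma 4 gives

$$\|\zeta_j\|^2\le Ck^{q-1}/\lambda\le CC_2k^d/\varepsilon.$$

If $C_1$ is large in terms of $C_2$, Markov's inequality shows that with probability at least $0.99$,

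$$-\tfrac12(\bar K+\lambda)\preceq\hat K-\bar K\preceq\tfrac12(\bar K+\lambda).\tag{8}$$

We work on this event. It implies $\|\hat K\|\le2$, and $\hat K+\lambda'\succeq\frac12(\bar K+\lambda')$ for all $\lambda'\ge\lambda$.

**Training the output layer.** First take $s=1$, freeze the $w_{ji}$, and use the step size $\tilde\eta=1/(4m\|\psi\|_1^2)$. The residual after $t$ steps is $r_t=(I-\hat K/4)^ty$.

Let $y$ be a unit target of frequency at most $\ell$, and put $\lambda'=4/T_\ell\geq\lambda$. Since $(1-u)^{2t}\le(1+tu)^{-1}$ on $[0,1]$, and inversion reverses the operator order,

$$\|r_{T_\ell}\|^2\le\lambda'\langle y,(\hat K+\lambda')^{-1}y\rangle\le\frac{2\lambda'}{\min_{i\le\ell}\mu_i}\le\frac\varepsilon2.\tag{9}$$

The last inequality holds for large $C_2$, by Lemma 4.

This run satisfies the stability conditions with uniform slack. The operator $\hat K/4$ has norm at most $1/2$. So each step lowers the loss by at least $\frac34\tilde\eta|\nabla_a\mathcal L|^2$. Moreover, by (8) and the last inequality of (9) with $\ell=k$,

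$$\tilde\eta|\nabla_a\mathcal L|^2=\tfrac14\langle r_t,\hat Kr_t\rangle\ge4^{-t-1}\langle y,\hat Ky\rangle\ge4^{-t-2}\min_{i\le k}\mu_i>0.$$

**Training all weights.** We pass to the lazy limit [21]. For general $s$, put $\tilde w=w/s$ and $\tilde a=s^pa$, and use the step size $\eta=s^{-2p}\tilde\eta$. The function represented by $(a,w)$ equals the one represented by $(\tilde a,\tilde w)$. Gradient descent becomes

$$\tilde a\leftarrow\tilde a-\tilde\eta\,\nabla_{\tilde a}\mathcal L,\qquad\tilde w\leftarrow\tilde w-s^{-2p-2}\tilde\eta\,\nabla_{\tilde w}\mathcal L,$$

from an initial point that does not depend on $s$. Also

$$\eta K_\theta=\tilde\eta\big(J_{\tilde a}J_{\tilde a}^*+s^{-2p-2}J_{\tilde w}J_{\tilde w}^*\big),\qquad \eta|\nabla\mathcal L|^2=\tilde\eta\big(|\nabla_{\tilde a}\mathcal L|^2+s^{-2p-2}|\nabla_{\tilde w}\mathcal L|^2\big).$$

The loss and $J_{\tilde a}$ are continuous in the parameters, and $J_{\tilde w}$ is locally bounded. By induction on $t$, the first $T_k$ iterates converge to those of the frozen run as $s\to\infty$, uniformly over unit targets. The slack established above then gives (S1), (S2) and $\|f_{T_\ell}-y\|^2\le\varepsilon$ for all large $s$, uniformly in $\ell$ and $y$. $\blacksquare$

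## D Proof of Theorem 3: The Cost of Feature Learning

For a constant step size $\eta$, Cauchy–Schwarz and (3) give $D^2\le4\eta T\mathcal L_0$. Condition (S1) at the two ends of the run then gives

$$D^2\max\big(\|K_{\theta_0}\|,\|K_{\theta_T}\|\big)\le8T\mathcal L_0.\tag{10}$$

The triangle inequality gives $\rho\|W(T)\|_F\le D$.

**(a)** Let $f=f_T$ and $W=W(T)$. The function $f\circ e^{hA}$ is represented by the parameters $(We^{hA},\vartheta)$. Differentiating at $h=0$ gives $\partial_Af=J_{\theta_T}(WA,0)$ in $L^2$.

Each column of $W$ appears in exactly $d$ of the matrices $WA$, so $\sum_A\|WA\|_F^2=d\|W\|_F^2$. Hence

$$\sum_k\Lambda_k^2\|P_kf\|^2=\sum_A\|\partial_Af\|^2\le d\,\|K_{\theta_T}\|\,\|W\|_F^2.$$

Multiply by $\rho^2$ and apply (10).

**(b)** We prove a bound for any set $I$ of units, which is needed again in Appendix E. Let $f^I_\theta$ be the sum of the units in $I$, and write $w_j=(w_{j1},\dots,w_{jp})$. Then $\partial_Af_\theta^I=J_\theta v_A$ almost everywhere, where $v_A$ has the block $A^\top w_{ji}$ in position $(j,i)$ for $j\in I$ and is zero elsewhere. By (4) and (6),

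$$|\langle f^I_\theta,Y\rangle|\le\Lambda_k^{-1}\sum_A|v_A|\,|J_\theta^*Y_A|\le\frac{C\tau_k}{k}\,\|K_\theta\|^{1/2}\Big(\sum_{j\in I}|w_j|^2\Big)^{1/2}.\tag{11}$$

Take $\theta=\theta_T$ and let $I$ contain all units. Square, multiply by $\rho^2$, and apply (10). $\blacksquare$

## E Proof of Theorem 4: Independent Gaussian Weights

Fix a typical $Y\in\mathcal H_k$. For a single unit with parameters $(a,w)$, let

$$g(a,w)=\Big\langle a\prod_i\sigma(w_i\cdot x),\,Y\Big\rangle.$$

**Lemma 5.** *For all $(a,w)$,*

$$|g(a,w)|\le\frac{C\tau_k}k\,|a||w|^p,\qquad|\nabla g(a,w)|\le\frac{C\tau_k}k\big(|w|^p+|a||w|^{p-1}\big).$$

*Proof.* Let $\psi$ be Lipschitz and conic of degree $n\in\{1,\dots,p\}$, extended homogeneously to $\mathbb R^{d+1}$. Let $Q$ be $1$ or a coordinate function. Then

$$\partial_A(Q\psi)=(\partial_AQ)\,\psi+\sum_bQ\,(Ax)_b\,\frac{\partial\psi}{\partial x_b}.$$

Each partial derivative of $\psi$ is conic of degree $n-1$. So (4) and Lemma 2 give

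$$|\langle Q\psi,Y\rangle|\le\frac{C\tau_k}k\big(\|\psi\|_1+\|\nabla\psi\|_1\big).\tag{12}$$

If some $w_i$ is zero, then $g$ and $\nabla g$ vanish under our convention for $\sigma'$. Otherwise, by homogeneity, it suffices to bound $\partial_ag$ and $\nabla_{w_i}g$ by $C\tau_k/k$ when $a=1$ and all $|w_i|=1$. Applying (12) to $\prod_i\sigma(w_i\cdot x)$ bounds $\partial_ag$, and hence also $g=a\,\partial_ag$.

For $\nabla_{w_1}g$, let $V$ be a $q$-dimensional subspace containing all $w_i$, and put $\omega=x_V/|x_V|$. For $h\in(0,1)$ define

$$\psi_h=\min\big(1,\sigma(w_1\cdot\omega)/h\big)\prod_{i\ge2}\sigma(w_i\cdot x).$$

This function is conic of degree $p-1\ge1$. Since $|\nabla(w_1\cdot\omega)|\le1/|x_V|$ and the product is at most $|x_V|^{p-1}$, it is Lipschitz, with

$$|\nabla\psi_h|\le C+h^{-1}\mathbf 1[0<w_1\cdot\omega<h]\quad\text{on }\mathbb S^d.$$

The vector $\omega$ is uniform on a sphere of dimension $q-1\ge1$, so the indicator has mean at most $Ch$. Thus $\|\nabla\psi_h\|_1\le C$. Applying (12) and letting $h\to0$ bounds each coordinate of $\nabla_{w_1}g$. The other factors are treated in the same way. $\blacksquare$

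**The initial kernel.** Write $(a_j^t,w_j^t)$ for the parameters of unit $j$ at step $t$, and put

$$B_j=|w_j^0|^p+|a_j^0||w_j^0|^{p-1}.$$

Factoring out the two standard deviations gives

$$\sum_jB_j^2\le s_w^{2p}S_1+s_a^2s_w^{2p-2}S_2,\qquad M(\theta_0)=s_w^{2p}S_3+s_a^2s_w^{2p-2}S_4.$$

Each $S_i$ is a sum of $m$ i.i.d. nonnegative variables with positive mean and finite variance, whose law depends only on $d$ and $p$. By Chebyshev's inequality, with probability at least $1-C/m$ all four sums are within a factor $2$ of their means. On this event, Lemma 3 gives

$$\sum_jB_j^2\le CM(\theta_0)\le C\|K_{\theta_0}\|.\tag{13}$$

The event does not depend on $k$, $Y$, the target or the step size.

**Splitting the units.** Let $\Delta_j=|(a_j^T,w_j^T)-(a_j^0,w_j^0)|$, so that $\sum_j\Delta_j^2=D^2$. Let $I=\{j:\Delta_j>|w_j^0|\}$ be the set of units that moved far.

If $j\notin I$, then $|w|\le2|w_j^0|$ and $|a|\le|a_j^0|+|w_j^0|$ on the segment joining its initial and final parameters. Lemma 5 gives

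$$|g(a_j^T,w_j^T)-g(a_j^0,w_j^0)|\le\frac{C\tau_k}kB_j\Delta_j.$$

If $j\in I$, then Lemma 5 bounds its initial contribution:

$$|g(a_j^0,w_j^0)|\le\frac{C\tau_k}kB_j|w_j^0|\le\frac{C\tau_k}kB_j\Delta_j.$$

For $j\in I$ we also have $|w_j^T|\le2\Delta_j$. So (11) bounds the total final contribution of these units:

$$\Big|\sum_{j\in I}g(a_j^T,w_j^T)\Big|\le\frac{C\tau_k}k\,\|K_{\theta_T}\|^{1/2}D.$$

Adding the three estimates, and using Cauchy–Schwarz, (13) and (10), we obtain

$$|\langle f_T-f_0,Y\rangle|\le\frac{C\tau_k}k\,D\,\big(\|K_{\theta_0}\|^{1/2}+\|K_{\theta_T}\|^{1/2}\big)\le\frac{C\tau_k}k\sqrt{T\mathcal L_0}.$$

Squaring proves the theorem. $\blacksquare$
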